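# Optimal skewed kernels and the first Painlevé equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel of unrestricted support can be given any third moment at an arbitrarily small cost in asymptotic integrated mean squared error. We ask which nonnegative standardised kernel is optimal when its L-skewness is prescribed instead. The optimum is unique, compactly supported and unimodal. For nonzero L-skewness, its distribution function solves the first Painlevé equation after affine changes of variables. If the L-scale is also prescribed, every descending arc between stationary points of a real solution of that equation arises as an optimum. We deduce the sharp form of the Hodges–Lehmann bound 0.864 at each L-skewness. In the two-sample shift model with a square-integrable density of finite variance, Wilcoxon's test is asymptotically more efficient than Student's once the absolute L-skewness reaches 0.123. This fails at 0.120.

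*Keywords:* Asymmetric kernels; L-moments; Painlevé transcendents; Asymptotic relative efficiency

*JEL classification:* C12; C14

## 1. Introduction

Given a random sample $X_1,\dots,X_n$ from a density $f$, the kernel estimate of $f(x)$ is $(nh)^{-1}\sum_jK((x-X_j)/h)$. In this paper a *kernel* is any probability density with finite variance, and it is *standardised* if it has zero mean and unit variance. For smooth $f$ and optimal $h$, the leading term of the integrated mean squared error (IMSE) depends on a standardised kernel only through $R(K)^{4/5}$, where $R(K)\equiv\int K(t)^2\,dt$. The unique minimiser of $R$ is the quadratic kernel of Hodges and Lehmann (1956) and Epanechnikov (1969).

Abadir and Lawford (2004) give several reasons for wanting a skewed kernel, among them the misreporting of incomes. They minimise $R$ subject to a third moment $c\in(0,2/7]$ and obtain a cubic. Their solution needs a restriction on the support. Without one, a distant bump of negligible mass supplies any third moment at negligible cost, and there is no minimiser (Remark 1). Shannon entropy has the same anomaly; see Cover and Thomas (2006, Section 12.3).

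This suggests using a measure of asymmetry that such a bump cannot supply. For a kernel with distribution function $F$, the L-scale $\lambda_2$, the third L-moment $\lambda_3$ and the L-skewness $\tau\in(-1,1)$ of Hosking (1990) are

$$\lambda_2=\int F(1-F)\,dt,\qquad \lambda_3=\int F(1-F)(2F-1)\,dt,\qquad \tau=\lambda_3/\lambda_2. \tag{1}$$

Which kernel is optimal for a given $\tau$, and what does its asymmetry cost? We answer this for every $\tau$. We do not claim that asymmetry lowers the IMSE, which Cline (1988) rules out.

The question also matters for testing. For a square-integrable density $f$ of variance $\sigma^2$, the Pitman efficiency of the two-sample Wilcoxon test relative to the $t$-test is $12\sigma^2R(f)^2$. Hodges and Lehmann (1956) show that it is at least $108/125=0.864$. The corresponding efficiency of Spearman autocorrelations relative to the correlogram is $36\lambda_2^2R(f)^2$, which Hallin and Tribel (2000) bound below by $9\pi^4/1024\approx0.856$. See Hallin et al. (2014) for related bounds. Knowing the third moment does not improve the first bound at all. We find the best possible form of both bounds when $\tau$ is known.

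The closest variational results that we know of concern entropy. Hosking (2007) maximises Shannon entropy given L-moments, and finds densities that are polynomials in $F$. Grechuk et al. (2009) maximise Rényi entropies, which include $-\log R$, given the mean and one measure of dispersion. We too work with quantile functions, in which $R$ is convex, a case of the displacement convexity of McCann (1997). It is the combination of the variance with the third L-moment that produces a Painlevé equation.

Section 2 derives the optimal kernels. Section 3 evaluates the cost of asymmetry and the efficiency bounds, and Section 4 concludes.

## 2. Kernels with given L-skewness

Let $Q$ be the quantile function of $K$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. The shifted Legendre polynomials $P_1=2u-1$, $P_2=6u^2-6u+1,\dots$ satisfy $\|P_j\|^2=1/(2j+1)$. We have $\lambda_2=\langle Q,P_1\rangle$ and $\lambda_3=\langle Q,P_2\rangle$. If $Q$ is locally absolutely continuous, then $R(K)=\int_0^1du/Q'(u)$.

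The first Painlevé equation is

$$y''=6y^2+z. \tag{2}$$

A *descending arc* is a real solution $y(z)$ on a compact interval, free of poles, with $y'<0$ inside the interval and $y'=0$ at both ends. If $Z$ has density proportional to $-y'$ on that interval, we call the standardised density of $-Z$ a *Painlevé kernel*.

**Theorem 1.** *For each $\tau\in(-1,1)$, exactly one kernel $K_\tau$ minimises $R$ among standardised kernels with L-skewness $\tau$. The kernel $K_0$ is Epanechnikov's, and $K_{-\tau}$ is the reflection of $K_\tau$. For $\tau>0$, $K_\tau$ is a Painlevé kernel. On its support, which is a bounded interval,*

$$2F''(t)=-\alpha t+\beta\{6F^2-6F+1-\tau(2F-1)\} \tag{3}$$

*for some $\alpha,\beta>0$. It is unimodal, with mode $<$ median $<$ mean and a positive third moment.*

**Proof.** Let $H$ be the space of absolutely continuous $w$ on $[0,1]$ with $w(0)=w(1)=0$ and $w'\in L^2$. Let $H_+$ be the cone of its nonnegative members. For $w\in H_+$ and any kernel,

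$$\int w(F(t))\,dt=\int_0^1 w\,dQ=-\langle w',Q\rangle .$$

The boundary terms vanish because $w(u)=o(u^{1/2})$ and $Q(u)=o(u^{-1/2})$ at $0$, and likewise at $1$. The Cauchy–Schwarz inequality now gives

$$\Big(\int_0^1\sqrt w\,du\Big)^2=\Big(\int K\sqrt{w(F)}\,dt\Big)^2\le -R(K)\,\langle w',Q\rangle . \tag{4}$$

For $w\neq0$, equality holds if and only if $K$ is proportional to $\sqrt{w(F)}$.

We treat a more general problem, which will be needed again. Fix a subspace $\mathcal P$ of $\mathrm{span}\{P_1,P_2\}$ and an element $Q_*\in\mathcal P$, and put

$$\mathcal C=\{V\in L^2:\ \langle V,1\rangle=0,\ \ V-Q_*\perp\mathcal P,\ \ \|V\|\le1\}.$$

The *relaxed problem* is to minimise $R$ over kernels with $Q\in\mathcal C$.

*Step 1: a sufficient condition.* Suppose that $Q\in\mathcal C$ and that

$$K=\sqrt{w(F)},\qquad w'=-\alpha Q+p,\qquad \alpha(1-\|Q\|)=0, \tag{5}$$

where $w\in H$ is positive on $(0,1)$, $p\in\mathcal P$ and $\alpha\ge0$. We claim that $K$ is the only solution of the relaxed problem.

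We have $R(K)=\int\sqrt w=-\langle w',Q\rangle$. For a competitor $\tilde K$ with $\tilde Q\in\mathcal C$,

$$-\langle w',\tilde Q\rangle=\alpha\langle Q,\tilde Q\rangle-\langle p,Q_*\rangle\le-\langle w',Q\rangle .$$

Hence $R(\tilde K)\ge R(K)$ by Eq. (4). Equality forces $\tilde K=\sqrt{w(\tilde F)}$. Then $\tilde Q'=w^{-1/2}=Q'$, and $\tilde Q=Q$ because both have zero mean.

*Step 2: existence.* Assume that $\mathcal C$ contains the quantile function $\bar Q$ of a kernel, with distribution function $\bar F$, such that $\|\bar Q\|<1$. We show that Eq. (5) can then be satisfied.

Let $\Pi$ be the orthogonal projection onto $\mathcal P^\perp$, and let $\rho=(1-\|Q_*\|^2)^{1/2}$, so that $\rho>\|\Pi\bar Q\|$. For $w\in H$, define

$$N(w)=\max_{V\in\mathcal C}\langle -w',V\rangle=-\langle w',Q_*\rangle+\rho\|\Pi w'\| .$$

On $H_+$ we have

$$N(w)\ge\int w(\bar F)\,dt+(\rho-\|\Pi\bar Q\|)\,\|\Pi w'\| .$$

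It follows that $N(w)/\|w'\|$ is bounded away from zero on $H_+\setminus\{0\}$. Otherwise there would be $w_j\in H_+$ with $\|w_j'\|=1$ and $N(w_j)\to0$, and so $\Pi w_j'\to0$. As $\mathcal P$ is finite-dimensional, a subsequence would converge in $H$ to a nonzero $w\in H_+$ with $\int w(\bar F)\,dt=0$. This is impossible, since $\bar F$ is continuous.

The functional $2\int\sqrt w-N(w)$ therefore tends to $-\infty$ as $\|w'\|\to\infty$ in $H_+$. It is weakly upper semicontinuous, so it has a maximiser $w\in H_+$. Small multiples of any nonzero element of $H_+$ give positive values, so $w\ne0$. Below, $\varphi$ denotes a smooth function with compact support in $(0,1)$.

Suppose first that $\Pi w'\ne0$. Then $N$ has derivative $\varphi\mapsto-\langle\varphi',V\rangle$ at $w$, where

$$V=Q_*-\rho\,\Pi w'/\|\Pi w'\|\in\mathcal C .$$

Here $\|V\|=1$, and $w'=-\alpha V+p$ with $\alpha>0$ and $p\in\mathcal P$. Perturbing $w$ by $\varepsilon\varphi\ge0$ and letting $\varepsilon\downarrow0$ gives, by monotone convergence,

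$$\int\varphi\,w^{-1/2}\le-\langle\varphi',V\rangle .$$

So $w^{-1/2}$ is locally integrable and $V$ is nondecreasing. Thus $w$ is a concave function plus a polynomial.

If $w(u_0)=0$ at an interior point, a supporting line of the concave part shows that $w$ lies below a polynomial vanishing at $u_0$. That polynomial is nonnegative on $(0,1)$, so $w=O((u-u_0)^2)$, which contradicts local integrability. Hence $w>0$ on $(0,1)$. Perturbations of either sign are now allowed, and they give $V'=w^{-1/2}$. So $V$ is the quantile function of a kernel satisfying Eq. (5).

Suppose next that $w'\in\mathcal P$. Then $w$ is $u(1-u)$ times a nonzero, nonnegative linear function, and is positive on $(0,1)$. Maximality and the sublinearity of $N$ give

$$\int\varphi\,w^{-1/2}\le N(\varphi)\le\|\varphi'\|\quad\text{for all }\varphi .$$

The derivatives $\varphi'$ are dense among zero-mean functions in $L^2$. By the Riesz theorem, the left side equals $-\langle\varphi',V\rangle$ for some zero-mean $V\in L^2$, so that $V'=w^{-1/2}$. Since $-\langle\varphi',V\rangle\le N(\varphi)$ for all $\varphi$, no hyperplane strictly separates $V$ from $\mathcal C$. Hence $V\in\mathcal C$, and Eq. (5) holds with $\alpha=0$.

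*Step 3: shape.* Let Eq. (5) hold with $\alpha>0$ and $p=\beta P_2+\gamma P_1$. If $Q(u)\to\infty$ as $u\to1$, then $w'\le-1$ and $w\ge1-u$ near $1$. This makes $Q'=w^{-1/2}$ integrable there, a contradiction. The same argument applies at $0$, so $Q$ is bounded.

On $(0,1)$ the function $w$ is smooth, and

$$w''=-\alpha w^{-1/2}+6\beta(2u-1)+2\gamma . \tag{6}$$

Put $d(u)=w(u)-w(1-u)$. It vanishes at $0$ and $1/2$, and Eq. (6) gives

$$d''=\kappa d+12\beta(2u-1)$$

for a smooth function $\kappa>0$. If $\beta>0$, then $d$ cannot have a nonpositive minimum in $(0,1/2)$, so $d>0$ there. Similarly $d<0$ there if $\beta<0$, and $d\equiv0$ if $\beta=0$. Since

$$\lambda_3=\int_0^{1/2}u(1-u)(1-2u)\{w(1-u)^{-1/2}-w(u)^{-1/2}\}\,du,$$

the L-skewness has the sign of $\beta$.

Now let $\beta>0$. By Eq. (6), $w'''=\frac12\alpha w^{-3/2}w'+12\beta$, so $w'$ has no nonnegative interior local maximum. Also $w'(1)\le0$. Hence $w'<0$ on $(u_1,1)$ whenever $u_1$ is an interior zero of $w'$. There is therefore exactly one such zero, and $K$ is unimodal.

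We have $2w'(1/2)=d'(1/2)\le0$. Equality would give $d''(1/2)=0$ and $d'''(1/2)=24\beta>0$, making $d$ negative just below $1/2$. So $w'(1/2)<0$, and the mode lies below the median.

On $(0,1/2)$, let $a=-Q(u)$ and $b=Q(1-u)$. Both decrease, and $a+b>0$. Because $d>0$, the difference $b-a$ is strictly decreasing, and its integral is zero. Hence the median $Q(1/2)$ is negative. Moreover $a=b$ at exactly one point $u_0$, with common value $t_0>0$. Before $u_0$ we have $b>a>t_0$, and after it $|b|<a<t_0$. Therefore

$$\int_0^1Q^3\,du=\int_0^{1/2}(b-a)(a^2+ab+b^2-3t_0^2)\,du>0 .$$

*Step 4: the Painlevé equation.* Keep $\alpha,\beta>0$. Differentiating $K^2=w(F)$ and completing the square,

$$2F''=-\alpha t+\beta P_2(F)+\gamma P_1(F)=6\beta(F-m)^2+\alpha(t_1-t)$$

for unique constants $m$ and $t_1$. Put

$$y=A(F-m),\qquad z=B(t_1-t),\qquad B=(\alpha\beta/4)^{1/5},\qquad A=2B^3/\alpha . \tag{7}$$

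Then $y$ satisfies Eq. (2). It is a descending arc, because $K$ is positive inside its support and zero at both ends.

Conversely, any descending arc is related to its Painlevé kernel by $y=A(F-m)$ and $z=B(t_1-t)$, for some constants with $A,B>0$. Then $w=K(Q)^2$ lies in $H$, and $w'+\alpha Q$ is a quadratic for $\alpha=2B^3/A$. This quadratic has zero integral, so it equals $\beta P_2+\gamma P_1$, with $\beta=2AB^2>0$. Since $Q'=w^{-1/2}$ is unbounded, $Q$ is not a polynomial. The kernel therefore determines $\alpha,\beta,\gamma$, and so determines the arc through Eq. (7).

*Step 5: conclusion.* By reflection we may take $\tau\ge0$. Choose $\mathcal P=\mathrm{span}\{P_2-\tau P_1\}$ and $Q_*=0$. For real $j\ge1$, the quantile function $u^j$ has L-skewness $(j-1)/(j+3)$. For a suitable $j$, a small multiple of its centred version serves as $\bar Q$.

Steps 1 and 2 give a unique solution of the relaxed problem, and it satisfies Eq. (5). If $\alpha=0$, then $w$ would be a multiple of $u(1-u)(2u-1-\tau)$, which changes sign. So $\alpha>0$, the solution is standardised, and Eq. (3) holds. Steps 3 and 4 give the assertions for $\tau>0$. For $\tau=0$ we get $\beta=0$, so $K_0$ is quadratic. □

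Theorem 1 uses a one-parameter family of arcs. The others appear if we also prescribe the L-scale.

For $0\le k\le1$, let $w_k=u(1-u)(1-k^2u)$. The distribution function solving $F'=2\sqrt{w_k(F)}$ is the squared Jacobi function $\mathrm{sn}^2(t,k)$, taken between $0$ and its first maximum. For $k=1$ it is $\tanh^2t$ on $(0,\infty)$.

Its L-skewness is the mean of $2u-1$ under the density proportional to $\{u(1-u)/(1-k^2u)\}^{1/2}$. These densities have a strictly monotone likelihood ratio, so the L-skewness rises continuously and strictly from $0$ to $1/5$ as $k$ runs from $0$ to $1$.

For $0\le\tau\le1/5$, let $E_\tau$ be the standardised member of this family with L-skewness $\tau$, and let $\lambda_-(\tau)$ be its L-scale. Put $\lambda_-(\tau)=0$ for $\tau>1/5$. Let $\lambda_+(\tau)$ be the supremum of $\lambda_2$ over standardised kernels with L-skewness $\tau$.

**Theorem 2.** *Let $0<\tau<1$ and $0<\lambda<\lambda_+(\tau)$. Consider minimising $R$ over standardised kernels with L-scale $\lambda$ and L-skewness $\tau$.*

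*(i) If $\lambda>\lambda_-(\tau)$, there is a unique minimiser, and it is a Painlevé kernel. This defines a bijection between such pairs $(\lambda,\tau)$ and the descending arcs of Eq. (2).*

*(ii) If $\lambda=\lambda_-(\tau)$, the unique minimiser is $E_\tau$.*

*(iii) If $\lambda<\lambda_-(\tau)$, the infimum is $R(E_\tau)\lambda_-(\tau)/\lambda$, and it is not attained.*

**Proof.** Take $\mathcal P=\mathrm{span}\{P_1,P_2\}$ and $Q_*=\lambda(3P_1+5\tau P_2)$. Since $\lambda<\lambda_+$, shrinking a standardised kernel of larger L-scale provides $\bar Q$. So the relaxed problem has a unique solution $K$, which satisfies Eq. (5).

If $\alpha=0$, then $w$ is $u(1-u)$ times a nonnegative linear function, which must be decreasing because $\tau>0$. So $w$ is a multiple of some $w_k$. Then $\tau\le1/5$, and $K$ is $E_\tau$ rescaled to have standard deviation $\lambda/\lambda_-\le1$. Conversely, if $\lambda\le\lambda_-$, this rescaled kernel satisfies Eq. (5) with $\alpha=0$. This proves (ii).

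If $\lambda>\lambda_-$, it follows that $\alpha>0$, and $K$ is a Painlevé kernel by Steps 3 and 4.

Now take any Painlevé kernel. By Steps 4, 3 and 1, it has $\tau>0$ and uniquely solves the relaxed problem for its own $(\lambda,\tau)$. Its $w$ is not a polynomial, because $Q$ is not, so $\lambda>\lambda_-$. Its $Q'$ is bounded away from zero. For small $\varepsilon>0$, therefore, $(1-\varepsilon)Q+\varepsilon Q_*$ is the quantile function of a kernel with the same $\lambda_2,\lambda_3$ and smaller variance. Hence $\lambda<\lambda_+$. Distinct arcs give distinct kernels by Step 4, which completes (i).

In case (iii), $K$ has variance below one, so every standardised competitor has a strictly larger $R$. For large $j$, let $V_j$ be the standardised version of

$$a\,u^j-(1-a)(1-u)^j,\qquad\text{where}\quad (2a-1)(j-1)/(j+3)=\tau .$$

It has L-skewness $\tau$. Before standardisation its L-scale and variance are both of order $1/j$, so the L-scale $\eta_j$ of $V_j$ tends to zero.

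For $0\le s\le2$, the quantile function $(1-s\eta_j/\lambda)Q+sV_j$ has the prescribed $\lambda$ and $\tau$. Its norm is below one at $s=0$ and above one at $s=2$, so it is standardised for some $s$. Its value of $R$ is at most $R(K)/(1-2\eta_j/\lambda)$, which tends to $R(K)=R(E_\tau)\lambda_-/\lambda$. □

**Remark 1.** Theorem 1 has no analogue for a third moment $c>0$. The mixture $(1-\varepsilon)K_0(t)+\varepsilon K_0(t-L)$ has $R\le R(K_0)$, by convexity. Its variance is $1+\varepsilon(1-\varepsilon)L^2$ and its third central moment is $\varepsilon(1-\varepsilon)(1-2\varepsilon)L^3$. As $L\to\infty$, we can choose $\varepsilon\sim c/L^3$ so that the skewness is exactly $c$, while the variance tends to one. The infimum is therefore $R(K_0)$, and it is not attained.

**Remark 2.** The kernel $K^c$ of Abadir and Lawford (2004) is optimal among standardised kernels with third moment $c$ that vanish beyond the largest root of its defining cubic $P$. Indeed, $K^c\ge P$ up to that root. Any such kernel $K$ thus has $\int KK^c\ge\int KP=R(K^c)$, whence $R(K)\ge R(K^c)$.

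**Remark 3.** No solution of Eq. (2) can be expressed in classical functions, such as elementary, elliptic or hypergeometric ones (Nishioka, 1988; Umemura, 1990). So $K_\tau$ has no such expression when $\tau\ne0$.

**Remark 4.** The inequality $d>0$ of Step 3 is the condition used by van Zwet (1979) to order the mode, median and mean. Here it follows from optimality.

## 3. Main numerical features of the kernel $K_\tau$

Define $e(\tau)=12R(K_\tau)^2$. By Theorem 1, this is the minimum of $12\sigma^2R(f)^2$ over finite-variance densities with L-skewness $\tau$. It is thus the sharp lower bound for the efficiency of Wilcoxon's test. It also measures the cost of asymmetry in density estimation: to match the leading IMSE term of $K_0$, the kernel $K_\tau$ needs a sample $\{e(\tau)/e(0)\}^{1/2}$ times as large.

**Theorem 3.** *The function $e$ is even, and strictly increasing on $[0,1)$. It satisfies*

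$$e(\tau)=\frac{108}{125}\Big(1+\frac{57915}{5686}\,\tau^2\Big)+O(\tau^4)\quad(\tau\to0),\qquad e(\tau)\sim\frac{(128/75)^2}{(1-\tau)^3}\quad(\tau\to1).$$

*For $0\le\tau\le1/4$ and $r=2\tau$,*

$$\frac{3\pi^4}{1024}\Big\{\frac{(1-24\tau^2/5)^2}{3+5\tau^2}+\frac{4096\,\tau^4}{175}\Big\}^{-1}\le e(\tau)\le\frac{3\pi^2(1+r^2)^2}{16(1-r^2)}\Big\{\frac{\pi^2}{4}-2\sum_{j\ge0}\frac{r^{2j}}{(2j+1)^2}\Big\}. \tag{8}$$

*In particular, $e(0.120)<1<e(0.123)$.*

**Proof.** Evenness follows by reflection. Let $Q$ belong to $K_\tau$ with $\tau>0$, and let $0\le\theta<1$. The quantile function

$$\tfrac12(1+\theta)Q(u)-\tfrac12(1-\theta)Q(1-u)$$

has L-skewness $\theta\tau$ and norm below one. By the convexity of $\int1/Q'$, its value of $R$ is at most $R(K_\tau)$. Hence $e(\theta\tau)<e(\tau)$.

Any kernel with L-skewness $\tau$ gives an upper bound for $e(\tau)$. For lower bounds, write $\ell=P_2-\tau P_1$, and recall that the quantile function of $K_\tau$ is a unit vector orthogonal to $\ell$. Eq. (4) then shows that, for every nonzero $w\in H_+$,

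$$e(\tau)\ge12\Big(\int\sqrt w\Big)^4\Big/\Delta^2,\qquad \Delta=\min_{b\in\mathbb R}\|w'-b\ell\| . \tag{9}$$

*Small $\tau$.* Let $F_0$ be the distribution function of $\frac34(1-t^2)$ on $(-1,1)$, and put

$$G(t)=\int_0^tP_2(F_0(s))\,ds=-\frac t2+\frac{9t^3}8-\frac{9t^5}{20}+\frac{3t^7}{56},\qquad g=G(1).$$

Direct integration gives $\int_{-1}^1tG\,dt=0$ and $\Gamma\equiv\int_{-1}^1G^2\,dt=11372/525525$. For small $\varepsilon$, the function $K=\frac34(1-t^2)+\varepsilon(G-gt)$ is a kernel on $(-1,1)$. Its mean is $-2\varepsilon g/3$, and

$$\sigma^2=\tfrac15-\tfrac49\varepsilon^2g^2,\qquad R=\tfrac35+\varepsilon^2(\Gamma+\tfrac23g^2).$$

Hence $12\sigma^2R^2=\frac{108}{125}(1+\frac{10}3\Gamma\varepsilon^2)+O(\varepsilon^4)$.

At $\varepsilon=0$ we have $\lambda_2=9/35$ and, integrating by parts, $d\lambda_3/d\varepsilon=\int G(G-gt)\,dt=\Gamma$. As $\tau$ is odd in $\varepsilon$, it follows that $\tau=35\Gamma\varepsilon/9+O(\varepsilon^3)$. This gives the stated expansion as an upper bound.

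For the lower bound, define $w$ by $K^2=w(F)$, and let $Q$ be the centred quantile function of $K$. Since $w'(F)=2K'$, we have $w'=-3Q+2\varepsilon\ell+O(\varepsilon^2)$ uniformly. Also $Q\perp\ell$ and $\int\sqrt w=-\langle w',Q\rangle=R$. By Pythagoras' theorem, $\Delta^2=R^2/\sigma^2+O(\varepsilon^4)$. So Eq. (9) gives $e(\tau)\ge12\sigma^2R^2-O(\varepsilon^4)$.

*Large $\tau$.* Write $\delta=1-\tau$ and $v=1-u$, and take $w=2u(v-\delta/4)_+^2$. Then $\int\sqrt w=\frac{4\sqrt2}{15}(1-\delta/4)^{5/2}$. Subtracting $\int_0^u\ell=uv(2v-\delta)$ from $w$ leaves $u\zeta(u)$, where

$$\zeta=\delta^2/8-2(\delta/4-v)_+^2 .$$

Since $\zeta(1)=0$, we get $\Delta^2\le\int((u\zeta)')^2=\int u^2\zeta'^2\le\delta^3/12$. By Eq. (9),

$$e(\tau)\ge(128/75)^2(1-\delta/4)^{10}\,\delta^{-3}.$$

For the upper bound, take $Q'=5\varepsilon u^{-1/2}v^{-1}+2\varepsilon^{-2}1_{v<\varepsilon}$ and let $\varepsilon\to0$. Then

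$$\lambda_2\to1,\qquad\lambda_2-\lambda_3=4\varepsilon-\varepsilon^2,\qquad\sigma^2\sim\frac4{3\varepsilon},\qquad R\le\frac4{75\varepsilon}.$$

So $\delta\sim4\varepsilon$, and $\delta$ takes all small positive values by continuity. It follows that $e(\tau)\le(1+o(1))(128/75)^2\delta^{-3}$.

*The bounds in Eq. (8).* Take $w=u(1-u)(1-aP_1)^2$ with $a=4\tau\le1$. Then $\int\sqrt w=\pi/8$ and

$$-w'=(1+a^2/5)P_1-2aP_2+\tfrac45a^2P_3 .$$

Since $3P_1+5\tau P_2$ is orthogonal to $\ell$,

$$\Delta^2=\frac{(1+a^2/5-2a\tau)^2}{3+5\tau^2}+\frac{16a^4}{175},$$

and Eq. (9) gives the lower bound. For the upper bound, use

$$K(t)=\frac{(1-r^2)^2\sin t}{2(1-2r\cos t+r^2)^2}=\frac{1-r^2}2\sum_{j\ge1}jr^{j-1}\sin jt,\qquad0<t<\pi. \tag{10}$$

Termwise integration gives

$$R=\frac{\pi(1+r^2)}{8(1-r^2)},\qquad\sigma^2=(1-r^2)\Big\{\frac{\pi^2}4-2\sum_{j\ge0}\frac{r^{2j}}{(2j+1)^2}\Big\}.$$

The distribution function is $F=(1+r)^2(1-\cos t)/\{2(1-2r\cos t+r^2)\}$, so

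$$Q'=\frac{1-r^2}{\sqrt{u(1-u)}\,(1-2rP_1+r^2)}.$$

Now $(1-2rP_1+r^2)^{-1}=\sum_j r^jU_j(P_1)$, where the $U_j$ are the Chebyshev polynomials of the second kind. Their orthogonality gives $\lambda_2=\pi(1-r^2)/8$ and $\lambda_3=r\lambda_2/2$. This kernel thus has L-skewness $\tau$, which proves Eq. (8).

Finally, the upper bound equals $0.9978\ldots$ at $\tau=0.120$, and the lower bound equals $1.0013\ldots$ at $\tau=0.123$. □

Table 1 evaluates Eq. (8). An L-skewness of 0.1 costs about 5% in sample size. For moderate $\tau$ the two bounds are close, so the elementary kernel in Eq. (10), once standardised, is a good substitute for $K_\tau$.

**Table 1.** Bounds for $e(\tau)$, rounded outwards

| $\tau$ | 0.050 | 0.100 | 0.120 | 0.123 | 0.150 | 0.200 |
|---|---|---|---|---|---|---|
| Lower | 0.880 | 0.952 | 0.994 | 1.001 | 1.066 | 1.181 |
| Upper | 0.887 | 0.956 | 0.998 | 1.006 | 1.080 | 1.274 |

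For comparison, the cubic with $c=2/7$ has $\tau=9/143\approx0.063$, the Gumbel law has $\tau\approx0.170$, and the exponential law has $\tau=1/3$. The asymmetry that guarantees the superiority of Wilcoxon's test is therefore quite mild.

The serial bound is more explicit, and it changes form at $\tau=1/5$.

**Theorem 4.** *Consider the infimum of $36\lambda_2^2R(f)^2$ over finite-variance densities $f$ with L-skewness $\tau\ge0$. For $\tau\le1/5$ it is attained only by $E_\tau$, up to location and scale. For $\tau>1/5$ it equals $(64/75)^2(1-\tau)^{-2}$ and is not attained. The latter expression is a lower bound for every $\tau\ge0$.*

**Proof.** By Eq. (1), $\int w_k(F)\,dt=\lambda_2\{1-k^2(1+\tau)/2\}$. Eq. (4) then gives

$$\lambda_2R\ge\Big(\int\sqrt{w_k}\Big)^2\Big/\{1-k^2(1+\tau)/2\},$$

with equality exactly for the distribution $\mathrm{sn}^2(t,k)$, up to location and scale. For $\tau\le1/5$, choose the $k$ that corresponds to $\tau$.

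For any $\tau$, the choice $k=1$ gives $\lambda_2R\ge32/\{225(1-\tau)\}$, and the inequality is strict when $\tau>1/5$. In that case take $Q'=u^{-1/2}v^{-1}+b\varepsilon^{-2}1_{v<\varepsilon}$, with $v=1-u$ and $b\ge0$, so that $R\le4/15$. As $\varepsilon\to0$, we have $\lambda_2\to2/3+b/2$ and $\lambda_2-\lambda_3\to8/15$, uniformly for bounded $b$. We can therefore choose a bounded $b=b(\varepsilon)$ that makes the L-skewness exactly $\tau$. Then $\lambda_2R=(\lambda_2-\lambda_3)R/(1-\tau)$ approaches the bound. □

Wherever the efficiency formula of Hallin and Tribel (2000) applies, Spearman autocorrelations are thus more efficient than the correlogram if the innovations have $|\tau|>11/75\approx0.147$.

## 4. Concluding comments

When asymmetry is measured by L-skewness, there is a unique optimal kernel at every level, with no restriction on its support or shape. Compact support, unimodality and the ordering of mode, median and mean all follow from optimality. The same kernels are least favourable for Wilcoxon's test relative to Student's. Our results concern the leading IMSE term and Pitman efficiencies. We have not studied the finite-sample behaviour of $K_\tau$ in estimating modes or quantiles, nor the choice of $\tau$ from data.
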